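# Reading Rewards off a Bandit's Actions: Sharp Rates and Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse bandit problem, an observer sees which arms a learning algorithm pulls and must estimate their mean rewards. Given the optimal mean, Guo, Agrawal, Grover, Muthukumar and Pananjady solved this problem up to logarithmic factors for the UCB and successive-elimination algorithms. We first determine the sharp rates in their setting. For UCB no logarithm is needed, while for elimination a logarithm of an effective number of arms is unavoidable. We then show that for Bernoulli rewards and UCB, the optimal mean need not be given. With high probability, the actions determine the demonstrator's reward totals *exactly*, and a polynomial-time procedure finds them. The resulting estimate of a suboptimal mean is asymptotically efficient even among estimators that see the rewards. The optimal mean is also recovered, at a rate that is minimax optimal for two arms with a constant gap.

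## 1 Introduction

An agent that already knows its best action says little about the alternatives. An agent that is still learning says more, because it abandons worse alternatives sooner. Guo et al. [1] quantified this for a single run of the upper-confidence-bound (UCB) or successive-arm-elimination (SAE) algorithm on $K$ arms. Their main result, Theorem 2 of [1], assumes that the observer is told the optimal mean $\mu^*$. It estimates the mean of a suboptimal arm $i$, pulled $n_{i,T}$ times in $T$ rounds, with error

$$
\mathbb E|\hat\mu_i-\mu_i|\le C\sqrt{\frac{\log(\mathbb E[n_{i,T}]\sqrt K)}{\mathbb E[n_{i,T}]}}. \tag{1}
$$

They also prove a lower bound of order $\mathbb E[n_{i,T}]^{-1/2}$ for Bernoulli arms with means in $[1/4,3/4]$.

This leaves two questions: whether the logarithm is needed, and whether $\mu^*$ is. The second may seem settled by the fact that shifting all rewards leaves the actions unchanged. But binary rewards cannot be shifted, and we show that their integrality leaves a readable trace in the actions of UCB.

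**Contributions.**

- We determine the sharp form of (1) under its original hypotheses (Theorems 1 and 2). For UCB the logarithm disappears. For SAE it becomes $\log K_i$, for an explicit effective number of arms $K_i\le K+2$, and a new lower bound shows that no estimator can remove this factor.
- Our main result, Theorem 3, replaces estimation by exact recovery and drops the knowledge of $\mu^*$. For Bernoulli arms, we reconstruct the numbers of successes that UCB has seen. On the class of instances used for the lower bound of [1], this holds under the horizon condition of [1], with constants independent of $K$ and of the gaps.
- As a consequence, the actions alone estimate $\mu_i$ with the optimal asymptotic constant, and they estimate $\mu^*$ as well (Corollary 1). Proposition 1 gives the corresponding lower bounds.

Section 2 fixes notation. Section 3 states the lower bounds and Section 4 the estimators. Proofs are in the appendices.

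**Related work.**

*Inverse bandits.* Guha et al. [2] extend the approach of [1] to phased elimination in linear bandits. Petriconi, Menet and Vernade [3] approximate the internal gap estimates of randomized learners, given estimates of their sampling probabilities. To our knowledge, (1) has remained the best finite-sample guarantee for the two algorithms studied here. The closest antecedent of our exact recovery result is due to Chan et al. [4], who observe that the win-stay-lose-shift rule discloses its binary rewards. That rule has linear regret. Our pilot estimator applies their observation to those rounds of UCB that obey the same rule.

*Fine analysis of UCB.* Precise asymptotics for pull counts and sample means appear in [5, 6, 7]. They make a log-free rate for UCB plausible on a fixed instance, but they do not address recovering reward totals from actions. Our use of decreasing thresholds follows a classical view of index policies [8].

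## 2 Preliminaries

### 2.1 Bandits and demonstrators

Arm $j\in[K]$ yields independent rewards in $[0,1]$ with mean $\mu_j$. The best arm $i^*$ is unique and has mean $\mu^*$, and $\Delta_j=\mu^*-\mu_j$. As in [1], each arm's rewards are read in order from an i.i.d. tape. Let $S_j(p)$ be the sum of the first $p$ cells of tape $j$, and let $\bar\mu_j(p)=S_j(p)/p$.

For an exploration parameter $\alpha\in[0,1)$, put $L=(T^\alpha-1)/\alpha$, with $L=\log T$ when $\alpha=0$. Always $L\ge\log T$. Define

$$
w(p)=\sqrt{2L/p},\qquad U_j(p)=\bar\mu_j(p)+w(p),\qquad U_j(0)=\infty,\qquad \kappa_j=2L/\Delta_j^2 .
$$

Thus $w(\kappa_j)=\Delta_j$. We study the two demonstrators of [1].

- **UCB** pulls an arm whose index $U_j$, evaluated at its current count, is largest. Ties are broken by any non-anticipating rule.
- **SAE** pulls each active arm once in epoch $p$, in order of label. It then removes every arm whose sample mean is at least $2w(p)$ below the largest active sample mean.

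The horizon condition of [1] is

$$
T\ge 32\sum_{j\ne i^*}\kappa_j. \tag{H}
$$

### 2.2 The inverse problem

The observer knows the algorithm and $L$, and sees the $T$ actions but no rewards. We write $\hat\imath$ for a most-pulled arm. All estimates are clipped to $[0,1]$, and are set to $1/2$ when a procedure is undefined.

## 3 Fundamental Limits on Reward Estimation

### 3.1 Lower bounds

The lower bound of [1] holds even for an observer who sees the rewards. For SAE, seeing only the actions is harder by an unbounded factor.

**Theorem 1** (Proof in Appendix A). *Let $\Delta\in(0,1/4]$, $\kappa=2L/\Delta^2$ and $T\ge256K\kappa$. Let $\mathcal P$ consist of the instances satisfying (H) with $i^*=1$, $\mu^*=1/2$ and $\Delta_2\in[\Delta,2\Delta]$. Every estimator based on the actions of SAE satisfies*

$$
\sup_{\mathcal P}\ \mathbb E|\hat\mu_2-\mu_2|\ge c\sqrt{\frac{\log\big(2+\min\{K,\,T/(L\kappa)\}\big)}{\kappa}},
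$$

*where $c>0$ is universal.*

For UCB we have two benchmarks. The first is a standard consequence of the van Trees inequality.

**Proposition 1** (Proof in Appendix A). *Let UCB run on Bernoulli arms.*

*(a) Fix $\alpha$, an instance with means in $(0,1)$, and $i\ne i^*$. Let $\mathbb E_\theta$ refer to the instance with $\mu_i$ replaced by $\theta$. Every sequence of estimators, even with access to the rewards, satisfies*

$$
\lim_{\delta\downarrow0}\ \liminf_{T\to\infty}\ \kappa_i\sup_{|\theta-\mu_i|\le \delta}\mathbb E_\theta(\hat\mu_i-\theta)^2\ge\mu_i(1-\mu_i).
$$

*(b) Let $K=2$, $\mu_2=1/4$ and $T\ge1024L$. For a universal $c>0$, every estimator based on the actions satisfies*

$$
\sup_{\mu_1\in[1/2,3/4]}\mathbb E|\hat\mu_1-\mu_1|\ge c\,(T^{-1/2}+L^{-3/2}).
$$

### 3.2 When the optimal mean is needed

For general bounded rewards, a common shift is invisible to the observer. For SAE, even Bernoulli rewards do not identify the means. With two arms, the actions depend only on the differences of paired rewards, and these have the same law under $(\mu_1,\mu_2)$ and $(1-\mu_2,1-\mu_1)$. A result without $\mu^*$ must therefore use properties of both the rewards and the demonstrator.

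## 4 Optimal Estimation and Exact Recovery

### 4.1 Sharp rates when the optimal mean is known

The following two estimators are from [1].

**Procedure 1 (SAE).** Output $\hat\mu_i=\mu^*-2w(n_{i,T})$.

**Procedure 2 (UCB).** Find the last pull of $i$ that precedes some pull of $\hat\imath$. Let $n$ and $m$ be the counts of $i$ and $\hat\imath$ just after it. Output $\hat\mu_i=\mu^*-w(n)+w(m)$.

**Theorem 2** (Proof in Appendix C). *Assume (H), let $i\ne i^*$, and put $K_i=2+\min\{K,\,T/(L\kappa_i)\}$. For both demonstrators, $c\kappa_i\le\mathbb E[n_{i,T}]\le C\kappa_i$. Moreover,*

$$
\mathbb E|\hat\mu_i-\mu_i|\le C\sqrt{\frac{\log K_i}{\mathbb E[n_{i,T}]}}\quad\text{for SAE},\qquad
\mathbb E|\hat\mu_i-\mu_i|\le \frac{C}{\sqrt{\mathbb E[n_{i,T}]}}\quad\text{for UCB}.
$$

*The constants are universal.*

The SAE bound matches Theorem 1, and the UCB bound matches the lower bound of [1]. The proof refines the switching argument of [1] with a maximal inequality. When $\alpha\ge1/2$, $K_i$ is bounded and both rates are free of logarithms.

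### 4.2 Exact recovery when it is not

Now let the rewards be Bernoulli and the demonstrator be UCB. Delete all arms other than $i$ and $\hat\imath$ from the action sequence. A *run* is a maximal block of pulls of one arm in what remains. A *return* is a pull of $i$ that immediately follows a pull of $\hat\imath$.

Put $b_\lambda(p)=p(\lambda-w(p))$, so that $U_j(p)\le\lambda$ exactly when $S_j(p)\le b_\lambda(p)$. Suppose a run of arm $j$ ends at count $p$, while the other arm has index $\lambda$. Then

$$
b_\lambda(p-1)\le S_j(p-1)\le S_j(p)\le b_\lambda(p). \tag{2}
$$

If $\lambda\le1$, the interval $[b_\lambda(p-1),b_\lambda(p)]$ has length less than one. So one arm's total determines the other's. A wrong guess can also be exposed, because its interval may contain no integer. Accordingly, define

$$
\mathsf{Dec}(\lambda,p)=\begin{cases}\lfloor b_\lambda(p)\rfloor&\text{if }\lfloor b_\lambda(p)\rfloor\ge b_\lambda(p-1),\\ \text{reject}&\text{otherwise.}\end{cases}
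$$

**Procedure 3 (UCB decoder).** The input is the action sequence, an arm $i\ne\hat\imath$, and $\varepsilon\in(0,1/4]$.

1. At each return, record the counts $(m,n)$ of $(\hat\imath,i)$ before the pull. Discard the returns before the first one with $n\ge1$ and $m\ge\varepsilon^{-2}n$. Number the rest $(m_k,n_k)$, $k=1,\dots,R$.
2. Compute the pilot estimate $\tilde\mu=\#\{k<R:\ n_{k+1}-n_k\ge2\}/(R-1)$.
3. For each candidate $s_1\in\{0,\dots,n_1\}$, compute $r_1,s_2,r_2,\dots,s_R,r_R$ by
$$
r_k=\mathsf{Dec}\Big(\frac{s_k}{n_k}+w(n_k),\ m_k\Big),\qquad s_{k+1}=\mathsf{Dec}\Big(\frac{r_k}{m_k}+w(m_k),\ n_{k+1}\Big).
$$
Discard the candidate if any step rejects.
4. Select a survivor minimizing $\max_k|s_k/n_k-\tilde\mu|$. Output it, together with $\hat\mu_i=s_R/n_R$ and $\hat\mu^*=r_R/m_R$.

The procedure uses $O(T+n_{i,T}^2)$ operations on real numbers.

**Theorem 3** (Proof in Appendix D). *For each $\varepsilon\in(0,1/4]$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. Let UCB run on Bernoulli arms with means in $[\varepsilon,1-\varepsilon]$, and suppose*

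$$
T\ge2\varepsilon^{-2}\sum_{j\ne i^*}\kappa_j .
$$

*For each $i\ne i^*$, with probability at least $1-Ce^{-cL}$, Procedure 3 outputs*

$$
s_k=S_i(n_k)\quad\text{and}\quad r_k=S_{i^*}(m_k)\qquad\text{for every }k=1,\dots,R,
$$

*and the final counts satisfy $n_R\ge\kappa_i/2$ and $m_R\ge c\min\{T,L\kappa_i^2\}$.*

For $\varepsilon=1/4$ the horizon condition is exactly (H).

**Technical novelty.** Concentration locates only the difference of two sample means, so it cannot rule out a candidate that shifts both. We use arithmetic instead. A candidate that is off by $d$ shifts the interval in (2) by about $dm_k/n_k$. If this shift is far from an integer, and an associated circle rotation is not close to a short periodic one, then a bounded string of zero rewards forces a rejection.

The main work is to produce many such returns for every $d\neq0$, uniformly in the gap. For small $|d|$ they come from the slow growth of $m_k/n_k$. For large $|d|$ they come from the heavy-tailed run lengths of the best arm.

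### 4.3 A consequence: efficient estimation from actions alone

**Corollary 1** (Proof in Appendix D.5). *Under the hypotheses of Theorem 3,*

$$
\mathbb E|\hat\mu_i-\mu_i|\le \frac{C}{\sqrt{\mathbb E[n_{i,T}]}}+Ce^{-cL},\qquad
\mathbb E|\hat\mu^*-\mu^*|\le C\Big(\frac1{\sqrt T}+\frac{\Delta_i^2}{L^{3/2}}\Big)+Ce^{-cL}.
$$

*If the instance, $\varepsilon$ and $\alpha$ are fixed and $T\to\infty$, then $\mathbb E[n_{i,T}]/\kappa_i\to1$ and*

$$
\sqrt{\kappa_i}\,(\hat\mu_i-\mu_i)\Rightarrow N\big(0,\mu_i(1-\mu_i)\big),\qquad \kappa_i\,\mathbb E(\hat\mu_i-\mu_i)^2\to\mu_i(1-\mu_i).
$$

By Proposition 1(a), seeing the rewards would not improve this constant. By Proposition 1(b), the rate for $\mu^*$ is minimax optimal for two arms with a constant gap. It equals $(\log T)^{-3/2}$ for $\alpha=0$, $T^{-3\alpha/2}$ for $0<\alpha\le1/3$, and $T^{-1/2}$ for $\alpha\ge1/3$.

The term $e^{-cL}$ is negligible for any fixed $\alpha>0$. For $\alpha=0$ it is negligible when $\Delta_i\ge T^{-c/4}$.

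## 5 Discussion

UCB and SAE explore to the same order, yet they disclose different amounts. SAE can force an extra logarithmic factor on an observer who knows $\mu^*$, whereas UCB discloses its exact success counts to one who does not.

Theorem 3 requires binary rewards and exact knowledge of the index. Its constants are far from optimized, and we make no claim about short horizons. It would be interesting to extend it to other lattice-valued rewards and to indices that change with the round.

## References

[1] W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. AISTATS, 2022. arXiv:2106.14866.

[2] E. Guha, J. James, K. Acharya, V. Muthukumar and A. Pananjady. One shot inverse reinforcement learning for stochastic linear bandits. UAI, 2024.

[3] M. Petriconi, N. Menet and C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.

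[4] L. Chan, D. Hadfield-Menell, S. Srinivasa and A. Dragan. The assistive multi-armed bandit. HRI, 2019. arXiv:1901.08654.

[5] A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. NeurIPS, 2021.

[6] L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. Preprint, 2022.

[7] Q. Han, K. Khamaru and C.-H. Zhang. UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126, 2024.

[8] R. Weber. On the Gittins index for multiarmed bandits. Annals of Applied Probability, 1992.

[9] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

# Appendix

Appendix A proves the lower bounds. It uses the elementary bounds on pull counts from Appendices B and C, which do not depend on it. Appendix D proves Theorem 3 and Corollary 1.

In proving Theorems 1 and 2 we may take $L$ larger than a universal constant. Otherwise $T\le e^L$ is bounded, Theorem 2 is trivial, and Theorem 1 follows from the two-point argument below.

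## A Proofs of the lower bounds

We use Le Cam's bound: if two parameters are $h$ apart and the corresponding laws are within $1/2$ in total variation, then the larger of the two risks is at least $h/4$.

### A.1 Proof of Theorem 1

The two-point argument of [1] gives a lower bound $c/\sqrt\kappa$. Indeed, take Bernoulli arms with all gaps equal to $\Delta$, and lower $\mu_2$ by $h=c/\sqrt\kappa$. The divergence between the two histories is at most $Ch^2\mathbb E[n_{2,T}]\le Ch^2\kappa$, so Pinsker's inequality and Le Cam's bound apply.

It remains to prove a lower bound $c\sqrt{\log k/\kappa}$ when
$$
k=\min\{K-2,\ \lfloor T/(512L\kappa)\rfloor\}
$$
exceeds a large constant. We build a noisy instance and imitate its transcripts by deterministic instances.

**A noisy instance.** Arm 1 always pays $1/2$. There are $k$ decoy arms paying $1/2-\kappa^{-1/2}\pm1/4$ with equal probabilities. All other arms, including arm 2, always pay $1/2-\Delta$. Then
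$$
\sum_{j\ne1}\kappa_j\le2kL\kappa+K\kappa\le T/128.
$$

By Hoeffding's inequality, with probability at least $1-2/T^2$ we have $|\bar\mu_j(p)-\mu_j|\le w(p)/2$ for all $j$ and $p\le T$. On this event arm 1 is never removed. Arm $j$ cannot be removed while $w(p)>\Delta_j$, and must be removed once $2.5w(p)\le\Delta_j$. Its elimination epoch therefore satisfies

$$
\kappa_j\le N_j\le7\kappa_j. \tag{3}
$$

All eliminations occur within $14\sum_j\kappa_j<T$ rounds.

**Arm 2 leaves early.** Put $y=\sqrt{\log k/\kappa}/288$. Since $\log k\le L$ and $k$ is large, $\kappa^{-1/2}\le y\le\Delta/288$. Let $p$ be the largest integer with $2w(p)\ge\Delta+y$. Then $\kappa\le p\le4\kappa$ and $2w(p)\le\Delta+2y$. By (3), all decoys are active in epoch $p$.

Let $V$ be a sum of $p$ independent signs, and let $h=\sqrt{\log k/(4p)}\le1$. We have $\mathbb Ee^{hV}\ge e^{ph^2/3}$ and $\mathbb Ee^{2hV}\le e^{2ph^2}=\sqrt k$. The Paley–Zygmund inequality gives, for large $k$,
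$$
\mathbb P(V\ge ph/6)\ge\mathbb P\big(e^{hV}\ge\tfrac12\mathbb Ee^{hV}\big)\ge\frac1{4\sqrt k}.
$$
So each decoy independently has $\bar\mu_j(p)-\mu_j\ge h/24\ge3y$ with at least this probability. Such a decoy has sample mean at least $1/2+2y$, which removes arm 2 by epoch $p$. Hence the event $F$ that (3) holds for all $j\ne1$ and $2w(N_2)\ge\Delta+y$ has probability at least $1/2$.

**Imitation.** Given a transcript in $F$, consider the deterministic instance with $\mu_1'=1/2$ and $\mu_j'=1/2-2w(N_j)$. SAE removes arm $j$ of this instance exactly at epoch $N_j$, so it produces the same transcript. By (3), its gaps lie in $[\Delta_j/2,2\Delta_j]$. Thus its means lie in $[0,1]$, it satisfies (H), and it belongs to $\mathcal P$.

Let $\mathcal R$ be the estimator's maximal risk over $\mathcal P$. Conditionally on any transcript in $F$, the mean of $|\hat\mu_2-\mu_2'|$ is at most $\mathcal R$. Since $|\mu_2-\mu_2'|\ge y$ on $F$,
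$$
y/2\le\mathbb E\big[\mathbf 1_F(|\hat\mu_2-\mu_2|+|\hat\mu_2-\mu_2'|)\big]\le2\mathcal R. \qquad\blacksquare
$$

### A.2 Proof of Proposition 1

(a) The full history has Fisher information $I_T(\theta)=\mathbb E_\theta[n_{i,T}]/(\theta(1-\theta))$. Let $\pi$ be a smooth density on $[\mu_i-\delta,\mu_i+\delta]$ that vanishes at the endpoints and has finite information $I(\pi)$. The van Trees inequality [9] states that
$$
\int\mathbb E_\theta(\hat\mu_i-\theta)^2\,\pi(\theta)\,d\theta\ge\Big(\int I_T(\theta)\pi(\theta)\,d\theta+I(\pi)\Big)^{-1}.
$$
For small $\delta$, Lemma 2 gives $\mathbb E_\theta[n_{i,T}]\le(1+o(1))\,2L/(\mu^*-\theta)^2$ uniformly on this interval. Let $T\to\infty$ and then $\delta\to0$.

(b) Write $\theta=\mu_1$ and $N=\min\{T,\lceil C_0L^3\rceil\}$, with $C_0$ large. Let $F$ be the event that arm 2 is pulled after round $N$. It is empty if $N=T$.

If $N<T$, work on the event $\mathcal E_0$ of Appendix B, where $n_{2,T}\le128L$. There $F$ implies a return with $m\ge N/2+1$ and $1\le n\le128L$. At that return,
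$$
\theta\le U_1(m)\le U_2(n)\le U_1(m-1)\le\theta+2w(N/2).
$$
The law of tape 2 does not depend on $\theta$. A union bound over $n$ and Fubini's theorem give
$$
\int_{1/2}^{3/4}\mathbb P_\theta(F)\,d\theta\le128L\cdot2w(N/2)+1/T\le1/100.
$$
Let $h=1/(8\sqrt N)$. Some $\theta\in[1/2,5/8]$ then has $\mathbb P_\theta(F)+\mathbb P_{\theta+h}(F)\le0.16$.

Outside $F$, the transcript is its first $N$ actions followed by pulls of arm 1. By Pinsker's inequality, the two laws of the first $N$ rounds are within $\sqrt{8Nh^2/3}<1/4$ in total variation. So the two transcript laws are within $1/2$, and Le Cam's bound applies. $\blacksquare$

## B Preliminary lemmas

Fix $i\ne i^*$. Write $*$ for $i^*$, and put $n^*=n_{i^*,T}$, $\Delta=\Delta_i$ and $\kappa=\kappa_i$. For $\xi\in(0,1]$, define

$$
\begin{aligned}
\mathcal E_0&=\{|\bar\mu_j(p)-\mu_j|\le\tfrac{\sqrt3}{2}w(p)\ \text{ for all }j\in[K],\ p\le T\},\\
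\mathcal E_\xi&=\{|\bar\mu_j(p)-\mu_j|\le\xi w(p)\ \text{ for all }j\in\{i,*\},\ p\le T\}.
\end{aligned}
$$

**Lemma 1.** *For $p_0,y>0$,*
$$
\mathbb P\big(\exists p\ge p_0:\ |\bar\mu_j(p)-\mu_j|\ge y\big)\le2e^{-2p_0y^2}. \tag{4}
$$
*Under (H), $\mathbb P(\mathcal E_0^c)\le2/T$ and $\mathbb P(\mathcal E_\xi^c)\le12Le^{-2\xi^2L}$.*

*Proof.* By Hoeffding's lemma, $\exp(\pm4y(S_j(p)-p\mu_j)-2y^2p)$ are supermartingales. Their maximal inequality gives (4). Each of the $KT\le T^2$ conditions in $\mathcal E_0$ fails with probability at most $2e^{-3L}\le2T^{-3}$. For $\mathcal E_\xi$, apply (4) with $p_0=2^l$ and $y=\xi w(2^{l+1})$ on each of at most $3L$ dyadic blocks. $\blacksquare$

**Lemma 2.** *Assume (H). On $\mathcal E_0$, UCB satisfies $n_{j,T}\le4\kappa_j$ for all $j\ne*$, $n^*-1\ge27T/32$, and $\hat\imath=*$. Moreover,*
$$
\mathbb E[n_{i,T}]\le\min\big\{5\kappa,\ (1+\xi)^2\kappa+3+4\kappa\,\mathbb P(\mathcal E_\xi^c)\big\}.
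$$

*Proof.* On $\mathcal E_0$ the index of $*$ is at least $\mu^*$. A pull of $j$ at count $p\ge1$ therefore requires $(1+\sqrt3/2)w(p)\ge\Delta_j$. Hence $n_{j,T}\le3.5\kappa_j+1\le4\kappa_j$, and (H) gives the claims about $n^*$ and $\hat\imath$. The same argument on $\mathcal E_\xi$ gives $n_{i,T}\le(1+\xi)^2\kappa+1$. Finally, $T\,\mathbb P(\mathcal E_0^c)\le2$. $\blacksquare$

**Thresholds.** Restrict the actions of UCB to $\{i,*\}$. During a run, the other arm's index is constant, and we call it the *threshold* of the run. If a completed run of arm $j$ has threshold $\lambda$ and ends at count $p$, then

$$
U_j(p)\le\lambda\le U_j(p-1). \tag{5}
$$

The next threshold is $U_j(p)$. Thresholds thus start at $\infty$ and never increase. The last run of $*$ begun by round $T$ has threshold at most $U_*(n^*-1)$. Since rewards lie in $[0,1]$, we also have

$$
|U_j(p-1)-U_j(p)|\le(1+w(p))/p\qquad(p\ge2). \tag{6}
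$$

## C Proof of Theorem 2

We work on $\mathcal E_0$. Its complement contributes at most $2/T\le1/\kappa$ to the risk and at most $2$ to $\mathbb E[n_{i,T}]$.

**SAE.** Arm $*$ is never removed, since $\bar\mu_j(p)-\bar\mu_*(p)\le\sqrt3\,w(p)$. Arm $j$ is removed once $(2+\sqrt3)w(p)\le\Delta_j$, hence by epoch $15\kappa_j$. All eliminations occur within $30\sum_j\kappa_j<T$ rounds, and $n^*>T/2$.

Let $N=n_{i,T}$. Elimination requires $(2-\sqrt3)w(N)\le\Delta$, so $N-1\ge p_0:=\kappa/15$. This proves $\mathbb E[n_{i,T}]\asymp\kappa$.

Put $D_j=\sup_{p\ge p_0}|\bar\mu_j(p)-\mu_j|$ and $D=\max_{j\in[K]}(D_j-\Delta_j)\ge D_*$. Arm $i$ is removed in epoch $N$ but not in epoch $N-1$, so
$$
2w(N)\le\Delta+D+D_i,\qquad 2w(N-1)>\Delta-D_*-D_i.
$$
Therefore $|\hat\mu_i-\mu_i|\le D+D_i+C/\kappa$. By (4), for $y>0$,
$$
\mathbb P(D>y)\le2e^{-2p_0y^2}\sum_je^{-2p_0\Delta_j^2}\le CK_i\,e^{-2p_0y^2}.
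$$
The last step uses $e^{-x}\le\min\{1,1/x\}$ and $\sum_{j\ne*}\Delta_j^{-2}\le T/(64L)$. Integrating gives $\mathbb ED\le C\sqrt{\log K_i/\kappa}$. Also $\mathbb ED_i\le C/\sqrt\kappa$ by (4).

**UCB.** Let $(m,n)$ be the counts in Procedure 2. Then $U_i(n)$ is the threshold of the last run of $*$. By Lemma 2,
$$
U_i(n)\le\mu^*+2w(n^*-1)\le\mu^*+\Delta/2.
$$
Thus $(1-\sqrt3/2)w(n)\le3\Delta/2$, and $n\ge\kappa/144$. With Lemma 2, this proves $\mathbb E[n_{i,T}]\asymp\kappa$.

By (5) and (6), $0\le U_*(m)-U_i(n)\le C/\kappa\le\Delta/2$. Hence $(1-\sqrt3/2)w(m)\le\Delta$, and $m\ge\kappa/144$ as well. Before clipping,
$$
\hat\mu_i-\mu_i=\big(U_*(m)-U_i(n)\big)-\big(\bar\mu_*(m)-\mu^*\big)+\big(\bar\mu_i(n)-\mu_i\big).
$$
Integrating (4) with $p_0=\kappa/144$ completes the proof. $\blacksquare$

## D Proof of Theorem 3

Here $c$, $C$ and $O(\cdot)$ depend only on $\varepsilon$. We choose $\xi\le1/10$ sufficiently small after all these constants, and write $c_\xi$ for positive constants that also depend on $\xi$. We may assume that $L$ is large in terms of $\varepsilon$ and $\xi$, by enlarging the constant in the theorem. In particular,
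$$
1/\kappa\le1/(\kappa\Delta)\le1/(2L)\le\xi .
$$
We write $\|x\|$ for the distance from $x$ to the nearest integer.

Returns are defined using the pair $(i,*)$, which agrees with Procedure 3 on $\mathcal E_0$. For the analysis, let UCB continue forever on these two arms after round $T$, and continue the recursion of each candidate accordingly. The number $R$ still counts the numbered returns up to round $T$.

Let $\mathcal F_k$ be the history at return $k$, before its reward $Y_k$ is drawn. Conditionally on $\mathcal F_k$, the unread cells of the tapes are independent and have their original laws. Define
$$
\lambda_k=U_i(n_k),\qquad y_k=\frac{\lambda_k-\mu^*}{\Delta},\qquad A_k=\frac{m_k}{n_k},\qquad \ell_k=m_{k+1}-m_k,
$$
$$
x_k=m_k\big(\lambda_k-U_*(m_k)\big)=b_{\lambda_k}(m_k)-S_*(m_k).
$$

### D.1 The true candidate survives

**Lemma 3.** *Suppose $\lambda_k\le1$ and $m_k\ge2(n_k+1)$.*

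*(a) Started from $s_k=S_i(n_k)$, the recursion gives $r_k=S_*(m_k)$ and, if return $k+1$ exists, $s_{k+1}=S_i(n_{k+1})$.*

*(b) The run begun at return $k$ has length one if and only if $Y_k=0$. In that case $\lambda_k-\lambda_{k+1}\ge\lambda_k/(2(n_k+1))$.*

*Proof.* The increments of $b_\lambda$ are smaller than $\lambda$, and both relevant thresholds are at most one. So (2) gives (a), and also
$$
0\le x_k\le b_{\lambda_k}(m_k)-b_{\lambda_k}(m_k-1)<\lambda_k. \tag{7}
$$

For (b), put $n=n_k$ and $\sigma=U_*(m_k)\le1$. If $Y_k=1$, then $S_i(n+1)-b_\sigma(n+1)>S_i(n)-b_\sigma(n)\ge0$, so the run continues. If $Y_k=0$, the index of $i$ falls by at least
$$
\frac{\bar\mu_i(n)+w(n)/2}{n+1}\ge\frac{\lambda_k}{2(n+1)}>\frac{x_k}{m_k},
$$
so the run ends. $\blacksquare$

We next relate indices to counts. Suppose $j\in\{i,*\}$, $|\bar\mu_j(p)-\mu_j|\le\xi w(p)$ and $U_j(p)\le\mu^*+\Delta$. Then $(1-\xi)w(p)\le2\Delta$, so $p\ge\kappa/5$, and (6) gives

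$$
|U_j(p-1)-U_j(p)|\le20/\kappa. \tag{8}
$$

Consider a return with counts $(m,n)$ at which both sample means are within $\xi w$ of their means. If $y=(U_i(n)-\mu^*)/\Delta$ lies in $[\varepsilon/2,1]$, then (5) and (8) give

$$
w(m)=(y+O(\xi))\Delta,\qquad w(n)=(1+y+O(\xi))\Delta,\qquad \frac mn=\Big(1+\frac1y\Big)^2+O(\xi). \tag{9}
$$

Call return $k$ *regular* if these two deviation bounds hold, $\lambda_k\le1$, and $y_k\in[\varepsilon,3\varepsilon/2]$. Regularity is determined by $\mathcal F_k$. By (9) and $\varepsilon\le1/4$, it implies

$$
\kappa/2\le n_k\le(1-\varepsilon)\kappa,\qquad 6\kappa\le\frac{5\kappa}{3\varepsilon}\le m_k\le C\kappa. \tag{10}
$$

**Lemma 4.** *On $\mathcal E_0\cap\mathcal E_\xi$, there is $R'\le R$ such that returns $1,\dots,R'$ are regular and*
$$
y_1=\frac{\varepsilon}{1-\varepsilon}+O(\xi),\qquad y_{R'}=\varepsilon+O(\xi),\qquad 0\le y_k-y_{k+1}\le\frac{40}{\kappa\Delta}\quad(k<R').
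$$
*The hypotheses of Lemma 3 hold for all $k\le R$, and*
$$
\mu^*\le\lambda_R\le\mu^*+2w(n^*-1)+40/\kappa. \tag{11}
$$

*Proof.* By (5) and (8), every threshold below $\mu^*+\Delta$ is within $20/\kappa$ of its predecessor. Lemma 2 gives $n^*-1\ge\frac{27}{16}\varepsilon^{-2}\kappa$. So the last run of $*$ has threshold at most
$$
\mu^*+(1+\xi)w(n^*-1)\le\mu^*+0.8\,\varepsilon\Delta.
$$
Each earlier run of $*$ is followed by a return, at which the index of $i$ equals that run's threshold. Hence, by round $T$, the values $y$ at successive returns cross $[0.9\varepsilon,0.4]$ downward in steps of at most $40/(\kappa\Delta)$. This also gives the upper bound in (11). The lower bound holds because $\lambda_R\ge U_*(m_R)\ge\mu^*$.

A return with $n\ge1$ and $y>1$ has $m<16n\le\varepsilon^{-2}n$. Otherwise the inequalities $y\Delta\le(1+\xi)w(m-1)$ and $(1+y)\Delta\ge(1-\xi)w(n)$ would give $\sqrt{15}\le w(n)/w(m-1)<3$.

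Since $(1+1/y)^2=\varepsilon^{-2}$ at $y=\varepsilon/(1-\varepsilon)$, equation (9) now shows that return 1 exists and has the stated value of $y_1$. As $\mu^*\le1-\varepsilon$ and $\Delta\le1-2\varepsilon$, we get $\lambda_1\le1-\varepsilon^2+O(\xi)<1$. Take $R'$ to be the last index with $y_k\ge\varepsilon$.

Finally, for $k\le R$, the bound $\lambda_k\ge\mu^*$ gives $n_k\le(1+\xi)^2\kappa$, while $m_k\ge m_1\ge6\kappa$ and $\lambda_k\le\lambda_1<1$. $\blacksquare$

### D.2 Run lengths and the good event

**Lemma 5.** *Let $c_1=\varepsilon^2/8$. There is $M=M(\varepsilon)\ge1$ such that at every regular return $k$:*

*(a) $\mathbb E[e^{c_1\Delta^2\ell_k}\mid\mathcal F_k]\le1+C\Delta$.*

*(b) $\mathbb P(Y_k=0,\ t/M<\ell_k\le Mt\mid\mathcal F_k)\ge c/\sqrt t$ for $1\le t\le\Delta^{-2}$.*

*Proof.* The run of $i$ ends almost surely, since $U_i(p)\to\mu_i<U_*(m_k)$. Condition on the history at the start of the next run of $*$. By (5), (6) and (10), its threshold $\lambda$ lies in $[\lambda_k-C/\kappa,\lambda_k]$. Write
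$$
Z_q=S_*(m_k+q)-b_\lambda(m_k+q)=Z_0+W_q-\beta_q,
$$
where $W_q$ is the sum of the next $q$ centered rewards and $0\le Z_0\le C$. By (9), the increments of $\beta_q$ lie in
$$
[\lambda-\mu^*-w(m_k)/2,\ \lambda-\mu^*]\subset[\varepsilon\Delta/4,\ \Delta].
$$
However ties are broken, $\ell_k$ lies between $\inf\{q\ge1:Z_q\le0\}$ and $\inf\{q\ge1:Z_q<0\}$. Let $\tau$ be either of these times. It is almost surely finite, $Z_q\ge-1$ for $q\le\tau$, and $Z_\tau\le0$.

(a) For $h=\varepsilon\Delta$, Hoeffding's lemma shows that $\exp(hZ_q+qh^2/8)$ is a supermartingale. So $\mathbb Ee^{h^2\tau/8}\le e^{h(Z_0+1)}\le1+C\Delta$.

(b) The event $Y_k=0$ has probability at least $\varepsilon$. On it, Lemma 3(b), (7) and (10) give
$$
Z_0\ge\lambda_k\Big(\frac{m_k}{2(n_k+1)}-1\Big)\ge2\varepsilon.
$$
For $t\ge1$, put $h=t^{-1/2}$ and $\psi=\log\mathbb Ee^{-hW_1}\asymp h^2$. The martingale $e^{-hW_q-q\psi}$ is bounded up to time $\tau$, because there $W_q\ge-1-Z_0$. With $V=h\beta_\tau+\psi\tau$, optional stopping gives
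$$
e^{-h(Z_0+1)}\le\mathbb Ee^{-V}\le e^{-hZ_0}.
$$
Hence $\mathbb E\min\{1,V\}\asymp h$. We always have $V\ge c\tau/t$, and we have $V\le C\tau/t$ when $t\le\Delta^{-2}$. It follows that
$$
\mathbb E\min\{\ell_k,t\}\le C\sqrt t\quad(t>0),\qquad \mathbb E\min\{\ell_k,t\}\ge c\sqrt t\quad(1\le t\le\Delta^{-2}),
$$
the upper bound being trivial for $t<1$. Now take expectations in
$$
\min\{\ell_k,t\}\le\min\{\ell_k,t/M\}+t\,\mathbf 1\{t/M<\ell_k\le Mt\}+M^{-1}\min\{\ell_k,Mt\}.
$$
The first and last terms on the right contribute at most $2C\sqrt{t/M}$. Choose $M$ large. $\blacksquare$

The *offset* of a candidate at return $k$ is the integer $d_k=s_k-S_i(n_k)$. Call a candidate *plausible* if it survives Step 3 and has $|d_k|\le6\xi n_k$ for all $k\le R$.

**Lemma 6.** *There are $B=B(\varepsilon)$ and an event $\mathcal E\subset\mathcal E_0\cap\mathcal E_\xi$ of probability at least $1-e^{-c_\xi L}$ on which the true candidate survives, the selected candidate is plausible, and*
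$$
\sum_{k<R'}\ell_k\mathbf 1\{\ell_k>B\Delta^{-2}\}\le\kappa/8. \tag{12}
$$

*Proof.* The $Y_k$ are i.i.d. Bernoulli$(\mu_i)$, once we append independent copies if there are only finitely many returns. Lemma 4 gives $R'-1\ge c\kappa\Delta\ge cL$. By (4), outside an event of probability $2e^{-c\xi^2L}$, the averages of the first $R'-1$ and of the first $R-1$ variables $Y_k$ are within $\xi$ of $\mu_i$.

By Lemmas 3 and 4, the second average is $\tilde\mu$, and the true candidate survives. Its objective in Step 4 is at most $\xi w(n_1)+\xi\le3\xi$. The selected candidate is therefore plausible.

At least a fraction $\varepsilon/2$ of the indices $k<R'$ have $Y_k=0$. Each lowers $\lambda_k$ by at least $c/\kappa$, and the total decrease is at most $\Delta$. So $R'\le C_1\kappa\Delta$ for some $C_1=C_1(\varepsilon)$.

Let $\ell_k'=\ell_k\mathbf 1\{\ell_k>B\Delta^{-2}\}$ if return $k$ exists and is regular, and let $\ell_k'=0$ otherwise. At a regular return,
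$$
e^{c_1\Delta^2\ell_k'/2}-1\le e^{-c_1B/2}\big(e^{c_1\Delta^2\ell_k}-1\big).
$$
Lemma 5(a), successive conditioning and Markov's inequality give
$$
\mathbb P\Big(\sum_{k\le C_1\kappa\Delta}\ell_k'>\kappa/8\Big)\le\exp\Big(\kappa\Delta^2\big(Ce^{-c_1B/2}-c_1/16\big)\Big).
$$
Since $\kappa\Delta^2=2L$, this is at most $e^{-cL}$ for large $B$.

It remains to bound the probability of $\mathcal E_0^c\cup\mathcal E_\xi^c$. The proof of Lemma 1 gives $\mathbb P(\mathcal E_0^c)\le2T^2e^{-3L}\le2e^{-L}$ and $\mathbb P(\mathcal E_\xi^c)\le12Le^{-2\xi^2L}$. $\blacksquare$

### D.3 How false candidates are rejected

**Lemma 7.** *Suppose $\lambda_k\le\min\{1,\mu^*+\Delta/2\}$, $n_{k+1}\le\kappa$ and $m_k\ge5\kappa/(3\varepsilon)$. If a candidate has $|d_k|\le6\xi n_k$ and reaches $s_{k+1}$ without rejection, then*
$$
|d_{k+1}-d_k\,n_{k+1}/n_k|\le1-\varepsilon/4.
$$

*Proof.* Let $\sigma=U_*(m_k)$, and let $\sigma+h=r_k/m_k+w(m_k)$ be the candidate's version of it. These numbers come from $\lambda_k$ and $\lambda_k+d_k/n_k$, respectively, by rounding down by less than $1/m_k$. So $|h-d_k/n_k|<1/m_k$, and $h=O(\xi)$.

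Put $p=n_{k+1}$. Since $w(p)\ge\Delta$,
$$
\gamma:=b_\sigma(p)-b_\sigma(p-1)\le\sigma-w(p)/2\le\mu^*\le1-\varepsilon.
$$
We have $b_\sigma(p)-S_i(p)\in[0,\gamma]$ and $b_\sigma(p)+hp-s_{k+1}\in[0,\gamma+h]$. Hence $|d_{k+1}-hp|\le1-\varepsilon+O(\xi)$. Finally, $|hp-d_kp/n_k|\le p/m_k\le0.6\varepsilon$. $\blacksquare$

Put $u_k=(n_{k+1}-n_k)/n_k$. Because offsets are integers, Lemma 7 has three consequences.

- A nonzero offset keeps its sign and does not shrink in absolute value.
- It is unchanged if $|d_k|u_k<\varepsilon/4$, and in particular across a run of length one.
- In every case, $|d_{k+1}|\le|d_k|\big(1+(1+4/\varepsilon)u_k\big)$.

On $\mathcal E$ we have $\sum_{k<R'}u_k\le1$ by (10). So the offsets of a plausible candidate are monotone up to $R'$, and

$$
|d_1|\le|d_k|\le\Gamma|d_1|\quad(k\le R'),\qquad\text{where }\Gamma=e^{1+4/\varepsilon}. \tag{13}
$$

We now fix the remaining constants. None depends on $\xi$:
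$$
\eta_1=\frac1{16(1+\Gamma)},\qquad c_0=\frac{\eta_1}{B\Gamma},\qquad \gamma_0=\min\Big\{\frac{c_0}2,\frac1{4\Gamma M}\Big\},\qquad \eta=\min\Big\{\eta_1,\frac{\gamma_0}{3M}\Big\}.
$$
Note that $\eta\le\varepsilon/4$. Put $q_0=\lceil16/\eta\rceil$ and $Q=64q_0$.

Let $J=[\varepsilon^{-2}+1,\ \varepsilon^{-2}+2]$, and define
$$
v(z)=\frac1{\sqrt z-1},\qquad \rho(z)=z\Big(1-\frac1{2\mu^*/\Delta+v(z)}\Big).
$$
For $z\ge9$ we have $-3/8\le zv'(z)\le0$. As $2\mu^*/\Delta\ge2$, differentiation gives $1/4\le\rho'(z)\le1$. Let
$$
G=\Big\{z\in J:\ \|q\rho(z)\|\ge\frac1{32q_0}\ \text{ for }q=1,\dots,q_0\Big\}.
$$
The interval $\rho(J)$ has length at most one, and each $q$ excludes a subset of it of measure at most $1/(16q_0)$. Hence $|J\setminus G|\le1/4$.

Call a regular return $k$ an *opportunity* for a candidate if the candidate has reached $s_k$ without rejection and
$$
|d_k|\le6\xi n_k,\qquad \operatorname{dist}(A_k,G)\le\sqrt\xi,\qquad \|d_kA_k\|\ge\eta.
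$$
For a fixed initial offset $d_1$, this property is determined by $\mathcal F_k$.

**Lemma 8.** *At an opportunity $k$, with conditional probability at least $\pi_0=\pi_0(\varepsilon)>0$, the candidate is rejected no later than the computation of $r_{k+Q}$.*

*Proof.* Put $g=\mu^*+y_k\Delta/2\in[\varepsilon,1-\varepsilon/4]$ and $g'=\mu_i+(1+y_k)\Delta/2$. Choose $z\in G$ within $\sqrt\xi$ of $A_k$. By (9),
$$
A_kg'/g=\rho(z)+O(\sqrt\xi).
$$
Fix an integer $Q'=Q'(\varepsilon)$ such that $Q'g>QA_kg'+2$ at every regular return. Suppose the next $Q$ cells of tape $i$ and the next $Q'$ cells of tape $*$ are all zero. This has probability at least $\pi_0=\varepsilon^{Q+Q'}$. We show that it forces rejection.

*The zeros produce a rotation.* By (9), each of these pulls of $i$ lowers its index by $(g'+O(\xi))/n_k$. Each of these pulls of $*$ lowers its index by $(g+O(\xi))/m_k$. By Lemma 3, the next $Q$ runs of $i$ have length one. By the choice of $Q'$, return $k+Q$ occurs after at most $Q'$ further pulls of $*$. Hence, for $0\le j\le Q$,
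$$
x_{k+j}=x_k-jA_kg'+(m_{k+j}-m_k)g+O(\xi),
$$
and so
$$
x_{k+j}/g\equiv x_k/g-j\rho(z)+O(\sqrt\xi)\pmod 1. \tag{14}
$$
At each of these returns, the increment of $b$ in (7) equals $g+O(\xi)$. In particular, $0\le x_{k+j}\le g+O(\xi)$.

*The rotation is dense enough.* Dirichlet's approximation theorem gives coprime integers $a$ and $1\le q\le Q$ with $|q\rho(z)-a|\le1/Q$. The definition of $G$ forces $q>q_0$. For $0\le j<q$, the point $j\rho(z)$ is within $1/Q$ of $ja/q$. So every point of $\mathbb R/\mathbb Z$ is within $2/q_0\le\eta/8$ of one of these points.

*The rotation hits a rejecting position.* Let $\varphi\in[\eta,1-\eta]$ be the fractional part of $d_kA_k$. The interval $(0,g)\cap(g-\varphi,1-\varphi)$ has length
$$
\min\{g,\,1-g,\,\varphi,\,1-\varphi\}\ge\eta.
$$
Its midpoint is at distance at least $\eta/2$ from both $0$ and $g$. By (14), some $x_{k+j}$ with $j<Q$ is therefore within $\eta/4$ of this midpoint. Thus
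$$
g+\eta/4\le x_{k+j}+\varphi\le1-\eta/4.
$$
If the candidate has not yet been rejected, Lemma 7 gives $d_{k+j}=d_k$. The upper endpoint of the interval used to compute $r_{k+j}$ is then
$$
S_*(m_{k+j})+x_{k+j}+d_kA_{k+j}\equiv x_{k+j}+\varphi+O(\xi)\pmod1.
$$
The length of that interval is $g+O(\xi)$. For small $\xi$ it contains no integer, and the candidate is rejected. $\blacksquare$

Apply Lemma 8 successively at every $(Q+1)$-th opportunity. For each fixed $d_1$ and each $N\ge1$, we obtain

$$
\mathbb P(\text{the candidate has at least }N\text{ opportunities})\le(1-\pi_0)^{\lfloor(N-1)/(Q+1)\rfloor}. \tag{15}
$$

### D.4 Completing the proof

Fix an integer $d_1\ne0$, and consider the candidate started at $S_i(n_1)+d_1$. We bound the probability that $\mathcal E$ holds and this candidate is plausible. By (10) we may assume $|d_1|\le6\xi\kappa$.

**Case 1: $|d_1|\le c_0L$.** Suppose $\mathcal E$ holds and the candidate is plausible. By Lemma 4 and (9), $A_1$ lies below $J$ and $A_{R'}$ lies above it. For $z\in J$, let $k(z)=\min\{k:A_{k+1}>z\}$. This function is nondecreasing and smaller than $R'$, and
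$$
A_{k(z)}\le z<A_{k(z)+1}\le A_{k(z)}+2\ell_{k(z)}/\kappa.
$$
We remove three subsets of $J$, each of measure at most $1/4$.

1. The set $J\setminus G$.
2. The set where $\ell_{k(z)}>B\Delta^{-2}$. Its measure is at most $1/4$ by (12).
3. The set where $\|d_{k(z)}z\|<2\eta_1$. Since the offsets are monotone, each set $J_d=\{z:d_{k(z)}=d\}$ is an interval. It loses measure at most $4\eta_1(|J_d|+1/|d|)$. By (13), the total loss is at most $4\eta_1(1+\Gamma)=1/4$.

For each remaining $z$, with $k=k(z)$, we have
$$
|A_k-z|\le B/L\le\sqrt\xi,\qquad \|d_kA_k\|\ge2\eta_1-\Gamma c_0B=\eta_1\ge\eta.
$$
So $k$ is an opportunity. The remaining set has measure at least $1/4$, and each $k$ accounts for at most $B/L$ of it. Hence there are at least $L/(4B)$ opportunities. By (15), this has probability at most $Ce^{-cL}$.

**Case 2: $|d_1|>c_0L$.** Put $t=\gamma_0\kappa/|d_1|$. For small $\xi$, we have $1\le t\le\Delta^{-2}$. Fix $z\in G$. Call a regular return a *trial* if $|y_k-v(z)|\le\xi$. Call a trial *successful* if $Y_k=0$ and $t/M<\ell_k\le Mt$.

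The number $v(z)$ lies inside $(\varepsilon,\ \varepsilon/(1-\varepsilon))$, at distance at least $c$ from both endpoints. By Lemma 4, on $\mathcal E$ there are at least $N=\lfloor\xi\kappa\Delta/40\rfloor$ trials, all with $k<R'$.

By Lemma 5(b), each trial succeeds with conditional probability at least $c/\sqrt t$. Also $N/\sqrt t\ge c\xi\sqrt{L|d_1|}$. The Chernoff bound for adapted indicators shows that, outside an event of probability $e^{-c_\xi\sqrt{L|d_1|}}$, the event $\mathcal E$ implies at least $c_\xi\sqrt{L|d_1|}$ successful trials.

At a successful trial, a plausible candidate has $d_{k+1}=d_k$, and
$$
d_{k+1}A_{k+1}-d_kA_k=\frac{d_k\ell_k}{n_k+1}+O(\xi).
$$
By (10) and (13), the absolute value of the main term lies in
$$
[\gamma_0/M,\ 2\Gamma M\gamma_0]\subset[3\eta,\ 1/2].
$$
So $\|d_kA_k\|$ and $\|d_{k+1}A_{k+1}\|$ cannot both be below $\eta$. By (9), both $A_k$ and $A_{k+1}$ equal $z+O(\xi)$. Hence $k$ or $k+1$ is an opportunity.

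There are thus at least half as many opportunities as successful trials. By (15), the probability that $\mathcal E$ holds and the candidate is plausible is at most $Ce^{-c_\xi\sqrt{L|d_1|}}$.

**Union bound.** On $\mathcal E$ the selected candidate is plausible. The probability that $\mathcal E$ fails or that a false candidate is selected is therefore at most
$$
e^{-c_\xi L}+CLe^{-cL}+C\sum_{d>c_0L}e^{-c_\xi\sqrt{Ld}}.
$$
Since $\xi$ depends only on $\varepsilon$, this has the form claimed in the theorem.

On $\mathcal E$ we also have $n_R\ge n_1\ge\kappa/2$. By (11),
$$
(1-\xi)w(m_R)\le U_*(m_R)-\mu^*\le2w(n^*-1)+40/\kappa.
$$
With Lemma 2, this gives $m_R\ge c\min\{T,L\kappa^2\}$. $\blacksquare$

### D.5 Proof of Corollary 1

When recovery succeeds, $\hat\mu_i=\bar\mu_i(n_R)$ and $\hat\mu^*=\bar\mu_*(m_R)$. The two risk bounds follow by integrating (4) at the lower bounds for $n_R$ and $m_R$, and using $\mathbb E[n_{i,T}]\le5\kappa$.

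Now fix the instance and let $T\to\infty$. Then $L/T\to0$, so (11) gives $U_i(n_R)\to\mu^*$ in probability. By (4), $\bar\mu_i(n_R)\to\mu_i$ in probability. Hence $w(n_R)\to\Delta$, that is, $n_R/\kappa\to1$ in probability. Together with $n_R\le n_{i,T}$ and Lemma 2, this gives $\mathbb E[n_{i,T}]/\kappa\to1$.

Kolmogorov's maximal inequality now shows that the centered sums at counts $n_R$ and $\lfloor\kappa\rfloor$ differ by $o(\sqrt\kappa)$ in probability. The central limit theorem gives the normal limit. Finally,
$$
\kappa(\hat\mu_i-\mu_i)^2\le\kappa\sup_{p\ge\kappa/2}(\bar\mu_i(p)-\mu_i)^2+\kappa\,\mathbf 1\{\text{the conclusion of Theorem 3 fails}\}.
$$
The first term is uniformly integrable by (4), and the second has mean tending to zero. So the second moments converge. $\blacksquare$
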